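# The Tradeoff Between Rate, Storage and Access Complexity of PIR Schemes with Many Servers and Long Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private information retrieval scheme is judged by its rate $\Omega$, its storage overhead $s$, and the amount of data its servers read. Zhang, Yaakobi, Etzion and Schwartz asked for the tradeoff among the three. We determine it for one-round schemes with non-colluding servers, when the number of servers is an arbitrarily large constant, the number $M$ of files tends to infinity, and the files may be long. If the servers together read $\Gamma$ file lengths, the achievable region is
$$\max\{\Omega,1/\Gamma\}\le 1-1/s .$$
Its corner is approached by schemes whose servers compute nothing and simply send the bits they read. Files of length at most $2^{M^\eta}$ suffice, for any $\eta>0$. With files of length polynomial in $M$, the same rate and storage overhead are approached with $\Gamma\le M^\eta$. The main tool is a superposition of storage codes that lets each part of the database use all the redundancy in the system. We also prove that the number of servers must grow as the corner is approached.

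## I. Introduction

In *private information retrieval* (PIR) [1], a user obtains one of $M$ files from $N$ servers, and no single server may learn which one. For long files the communication is measured by the *rate* $\Omega$, the number of retrieved bits per downloaded bit. Sun and Jafar [2] found the optimal rate for replicated storage. It tends to $1-1/N$ as $M$ grows.

Coded storage adds a second parameter, the *storage overhead* $s$. Chan, Ho and Yamamoto [3] proved $\Omega\le1-1/s$ for a class of linear schemes. Tajeddine, Gnilke and El Rouayheb [4] attained this value with MDS codes, and Banawan and Ulukus [5] found the capacity for separately MDS-coded files. Guo, Zhou and Tian [6] gave bounds for unrestricted storage codes.

Zhang, Yaakobi, Etzion and Schwartz [7] added a third parameter, the *access complexity* $\Delta$, which is the number of bits read divided by the size of the database. They posed the problem of finding the exact tradeoff among all three. Their schemes use one part of the storage for PIR and spend the rest on a covering code. This lowers $\Delta$, but for bounded $s$ and $N$ a constant fraction of the database is still read.

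Related questions arise in PIR with preprocessing. Beimel, Ishai and Malkin [8] obtained polynomial savings in access at a polynomial storage overhead. Henzinger and Ragavan [9] recently obtained polynomial savings with bounded overhead and boundedly many servers. Applied bit by bit to files, their schemes read and download $M^c$ file lengths, where $c$ decreases to $1/2$ as servers are added. These works allow one-bit files, which ours does not. In Lavauzelle's schemes [10] each server reads a single symbol, but at bounded overhead the number of servers grows with $M$.

The following example shows how long files change the picture.

**Example 1.** In the basic two-server scheme, a server receives $a\in\mathbb F_2^M$ and returns $\sum_f a_fx^f$. With twice the storage of the database, a covering code lets it read about $0.22M$ files [7].

Instead, index the bits of each file by vectors $z=(z_a)_{a\in\mathbb F_2^M}$ over $\mathbb Z_r$. Let $x(z)\in\mathbb F_2^M$ collect the bits with index $z$, and let $e_a$ be the unit vectors. For every $z$, store $x(z)$ and
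$$p_i(z)=\sum_{a}a\cdot x(z+ie_a),\qquad 1\le i<r .$$
On query $a$, read everything stored at the indices with $z_a=0$. All terms of such a $p_i(z)$ are then known except $a\cdot x(z+ie_a)$, so the whole answer can be recovered. The server stores $M+r-1$ file lengths and reads $(M+r-1)/r$. For $r=M$, it reads less than two.

The natural measure is therefore $\Gamma=M\Delta$, the number of bits read per retrieved bit. Example 1 still pays separately for privacy and for low access. Our main finding is that one payment suffices. With a large constant number of servers and long files, the redundancy needed for a given rate also allows the servers to read only what they send. We prove a matching converse for arbitrary, possibly nonlinear, storage codes. For files of polynomial length, the case emphasized in [7], we approach the same rate and storage with $\Delta\le M^{-1+\eta}$.

Section II gives the model and the main theorems. Section III develops our replacement for covering codes. Section IV contains the schemes and the converse, and Section V lists what remains open.

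## II. Problem Statement

We write $[n]=\{1,\dots,n\}$. The symbol $\log$ denotes the binary logarithm and $H_2$ the binary entropy function. Following [7], a scheme has these ingredients.

- There are $N\ge2$ servers and $M$ files $x^1,\dots,x^M\in\mathbb F_2^L$.
- Each server stores $\epsilon ML$ bits, which may be any functions of the files. The storage overhead is $s=\epsilon N$.
- To retrieve $x^f$, the user sends one random query to each server. The distribution of each single query does not depend on $f$.
- The query to server $n$ determines a set of at most $\delta_nML$ positions, which the server reads. We put $\Delta=\sum_n\delta_n$ and $\Gamma=M\Delta$.
- The answer of server $n$ is a function of its query and the bits read. Its length is determined by the query and is at most $\rho_n$. The user always recovers $x^f$, and the rate is $\Omega=L/\sum_n\rho_n$.

A scheme is *linear* if the storage code and the answer to each query are $\mathbb F_2$-linear maps. It is *transfer-only* if every answer consists of exactly the bits read, in which case $\Gamma=1/\Omega$.

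**Theorem 1.** *For every $s>1$ and $\eta>0$ there are constants $N_0$ and $C$ with the following property. For each fixed $N\ge N_0$ and all sufficiently large $M$, there are linear schemes with storage overhead at most $s$ and rate $\Omega\ge1-1/s-\eta$, of each of two kinds:*

*(a) transfer-only, with $L\le 2^{M^\eta}$;*

*(b) with $L\le M^C$ and $\Gamma\le M^\eta$.*

**Theorem 2.** *Every scheme satisfies*
$$\Omega+\frac1s\le1+O(M^{-1/4}),\qquad \frac1\Gamma+\frac1s\le1-\frac1N+O(\Delta^{1/8}),$$
*where the implied constants are absolute.*

Call a triple $(\Omega,\Gamma,s)$ of positive reals *achievable* if, for every $\eta>0$, there is an $N$ such that for all large $M$ some scheme has rate at least $\Omega-\eta$, access at most $\Gamma+\eta$ and overhead at most $s+\eta$. Here $L$ may depend on $M$, but $N$ may not. Theorems 1(a) and 2 give the whole region.

**Corollary 3.** *The triple $(\Omega,\Gamma,s)$ is achievable if and only if $\max\{\Omega,1/\Gamma\}\le1-1/s$.*

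**Example 2.** Let $s=2$. A server that expands its content by a factor $\beta$, as in Example 1, reads about $\beta/(\beta-1)$ bits per bit sent. Two replicated servers achieve $\Omega=1/2$ but have no room to expand. A $(3,2)$ MDS code leaves room for $\beta=4/3$, which gives $\Omega=1/3$ and $\Gamma\approx12$. With more servers, Theorem 1 approaches $\Omega=1/2$ and $\Gamma=2$ together.

## III. Access Complexity Using Slices

The parity in Example 1 has the form used in zigzag codes [11] and, in essence, in coded caching [12], with queries in the role of nodes or users. Applebaum and Arkis [13] use long secrets in a similar spirit. The example needs doubly exponential file length. To shorten the files, we isolate the properties it uses.

Let $Z$ be a finite abelian group. A *$(Q,r,\mu)$-slicing* of $Z$ assigns to each $q\in[Q]$ two sets $C_q\subseteq S_q\subseteq Z$ and shifts $v_{q,0}=0,v_{q,1},\dots,v_{q,r-1}\in Z$, such that:

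- **(S1)** the sets $C_q+v_{q,i}$, $0\le i<r$, cover $Z$;
- **(S2)** $C_q+v_{q',i}\subseteq S_q$ for all $q'\ne q$ and all $i$;
- **(S3)** $|S_q|\le\mu|Z|/r$.

**Lemma 4.** *Suppose $Z$ has a $(Q,r,\mu)$-slicing, and let $\phi_1,\dots,\phi_Q:\mathbb F_2^B\to\mathbb F_2^g$ be linear. Columns $x(z)\in\mathbb F_2^B$, $z\in Z$, can be linearly encoded with $B+(r-1)g$ bits at each index, so that $(\phi_q(x(z)))_{z\in Z}$ is a linear function of the bits stored on $S_q$. There are at most $\mu(B/r+g)|Z|$ such bits.*

*Proof.* At index $z$, store $x(z)$ and $p_i(z)=\sum_q\phi_q(x(z+v_{q,i}))$ for $1\le i<r$. Let $z\in C_q$. By (S2), the terms of $p_i(z)$ belonging to $q'\neq q$ involve only columns in $S_q$. Subtracting them gives $\phi_q(x(z+v_{q,i}))$. For $i=0$ this value is computed directly. By (S1), all columns are covered, and the count follows from (S3). ∎

Our first slicing adapts the use of nearly orthogonal vectors in the Ruzsa–Szemerédi graphs of Fischer et al. [14]. The connection between such graphs and caching appears in [15].

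**Proposition 5.** *Let $Q\ge2$, $k\ge1$, $0<\gamma\le1$ and $m=\lceil64k^2\gamma^{-2}\ln Q\rceil$. There is a $(Q,2^k,1+\gamma)$-slicing with $|Z|=(2m)^{km}$.*

*Proof.* Put $\theta=\gamma/(4k)$. By Hoeffding's inequality, two random vectors $u,u'\in\{\pm1\}^m$ satisfy $|\langle u,u'\rangle|>\theta m$ with probability at most $2e^{-\theta^2m/2}\le2Q^{-2}$. Hence there are $u_1,\dots,u_Q\in\{\pm1\}^m$ whose pairwise inner products are at most $\theta m$ in absolute value.

Let $Z=(\mathbb Z_{2m}^m)^k$, with elements $z=(z_1,\dots,z_k)$. Reading intervals modulo $2m$, put
$$C_q=\{z:\langle u_q,z_j\rangle\in[0,m-1]\text{ for all }j\},$$
$$S_q=\{z:\langle u_q,z_j\rangle\in[-\theta m,m-1+\theta m]\text{ for all }j\}.$$
For $I\subseteq[k]$, the shift $v_{q,I}$ equals $u_q$ in the blocks $j\in I$ and zero elsewhere.

Adding $u_q$ to $z_j$ changes $\langle u_q,z_j\rangle$ by $m$, which gives (S1). Adding $u_{q'}$ changes it by at most $\theta m$, which gives (S2). For uniform $z$, the $k$ inner products are independent and uniform. Thus $2^k|S_q|/|Z|\le(1+2\theta)^k\le e^{\gamma/2}\le1+\gamma$. ∎

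The second slicing has polynomial size, at the price of a larger $\mu$. It uses sets with small intersections, as in Nisan–Wigderson designs [16]. Codes of large distance play a similar role in $\epsilon$-MSR codes [17].

**Proposition 6.** *Let $0<\gamma\le1/2$, $Q\le2^{ck}$ and $A=\lceil2^{(2c+1)/\gamma}\rceil$. There is a $(Q,2^k,2^{H_2(\gamma)k})$-slicing with $|Z|=2^{Ak}$.*

*Proof.* Two random words in $[A]^k$ agree in more than $\gamma k$ positions with probability at most $2^kA^{-\gamma k}\le Q^{-2}$. So there are sets $D_1,\dots,D_Q\subseteq[k]\times[A]$ of size $k$ whose pairwise intersections have size at most $\gamma k$.

Let $Z=\mathbb F_2^{[k]\times[A]}$. Let $C_q$ consist of the vectors vanishing on $D_q$, and $S_q$ of those with at most $\gamma k$ ones on $D_q$. The shifts of $q$ are the vectors supported on $D_q$. Then (S1) and (S2) are immediate, and (S3) is the usual bound on the volume of a Hamming ball. ∎

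## IV. PIR Rate vs. Access Complexity

We first substitute slices for covering codes in the scheme studied in [7]. Next we build schemes with rate close to one and a large constant storage overhead. We then reduce the overhead to any $s>1$, losing only a factor $1-1/s$ in rate and its reciprocal in access. The converse comes last.

### A. The scheme of Tajeddine et al.

The scheme of [4] uses an $(N,K)$ MDS code over a fixed field $F$, which we take of characteristic two. A file has $K(N-K)$ symbols. Each server stores $N-K$ coded symbols per file and returns $K$ linear combinations of its symbols.

**Theorem 7.** *Fix $1\le K<N$ and $\epsilon>1/K$. For $2\le b\le M$ there is a scheme storing at most $\epsilon ML$ bits per server, with*
$$\Omega=\frac{N-K}{N},\qquad \Delta=O(1/b),\qquad \log L=O(b\log^4b).$$
*In particular, for large $M$ one can have $L\le M$ and $\Delta=O((\log\log M)^4/\log M)$.*

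*Proof.* For bounded $b$ the original scheme suffices, so let $b$ be large. Split the files into groups of between $b$ and $2b$ files. The contribution of a group to an answer is one of $Q=2^{O(b)}$ linear maps from its stored symbols to $F^K$.

Let $r$ be the largest power of two with $rK\le(K\epsilon-1)b(N-K)$, and take $Z$ from Proposition 5 with $\gamma=1$. Then $\log|Z|=O(b\log^4b)$. Run $|Z|$ copies of the scheme with the same queries, and apply Lemma 4 to each group on each server. The storage grows by a factor of at most $K\epsilon$, and a fraction at most $2/r=O(1/b)$ of it is read. The answers are unchanged. ∎

### B. Replicated schemes with rate close to one

The size of a slicing depends on the number of possible queries, so we need a high-rate scheme with few of them. We combine the derivative-based PIR of Woodruff and Yekhanin [18] with cross subspace alignment [19]. High rate with short queries was obtained in [20], and answers to short queries are tabulated in [8], [21].

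Fix integers $V>h\ge1$ and put $\kappa=V-h$. Let $F=\mathbb F_{2^\omega}$ contain distinct elements $\alpha_1,\dots,\alpha_V,\beta_1,\dots,\beta_\kappa$. Let $e$ be a power of two, let $d=he$, and suppose $\binom\ell d\ge M$. Choose distinct vectors $p_1,\dots,p_M\in\{0,1\}^\ell$ of weight $d$. For a database $x$ with files in $F^\kappa$, define
$$P_i(Y)=\sum_{f=1}^Mx_i^f\prod_{j\in\operatorname{supp}p_f}Y_j,\qquad i\in[\kappa].$$
Then $P_i(p_f)=x_i^f$.

For $y\in F^\ell$, obtain $P_i^{[y]}$ by expanding $P_i$ in the variables $Y-y$ and deleting all terms of total degree at least $e$. For $c\in[V]$ and $\mathbf y=(y_1,\dots,y_\kappa)\in(F^\ell)^\kappa$, put
$$\phi_{c,\mathbf y}(x)=\sum_{i=1}^\kappa\frac{P_i^{[y_i]}}{(\alpha_c-\beta_i)^e}.$$
This is a multilinear polynomial of degree less than $e$, so it has $E=\sum_{j<e}\binom\ell j$ coefficients. It depends linearly on $x$, and there are $Q=V|F|^{\kappa\ell}$ such maps.

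**Lemma 8.** *Let $v_1,\dots,v_\kappa\in F^\ell$ be independent and uniform, and put $\mathbf y_c=(p_f+(\alpha_c-\beta_i)v_i)_{i\in[\kappa]}$. Each $\mathbf y_c$ is uniform. The values at $p_f$ of the $V$ polynomials $\phi_{c,\mathbf y_c}(x)$ determine $x^f$.*

*Proof.* Uniformity holds because $\alpha_c\ne\beta_i$. Write $P_i(p_f+Tv_i)=\sum_{j=0}^dg_{i,j}T^j$, so $g_{i,0}=x_i^f$. Let $t=\alpha_c-\beta_i$ and $y=p_f+tv_i$.

On the line $Y=p_f+Tv_i$ we have $Y-y=(T-t)v_i$. Hence $P_i^{[y]}(p_f+Tv_i)$ is the remainder of $\sum_jg_{i,j}T^j$ modulo $(T-t)^e=T^e-t^e$. Setting $T=0$ gives
$$P_i^{[y]}(p_f)=\sum_{j=0}^hg_{i,je}\,t^{je}.$$
Since $t^e=\alpha_c^e-\beta_i^e$, the $V$ given values are the evaluations at $T=\alpha_1^e,\dots,\alpha_V^e$ of
$$\sum_{i=1}^\kappa\frac{x_i^f}{T-\beta_i^e}+R(T),$$
where $R$ is a polynomial of degree less than $h$. Multiplying by $\prod_i(T-\beta_i^e)$ gives a polynomial of degree less than $V$. Raising to the power $e$ is injective on $F$, so this polynomial can be interpolated. Its values at the points $\beta_i^e$ give $x^f$. ∎

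**Proposition 9.** *Fix $0<\eta<1$. For all large $M$ there are linear schemes of rate at least $1-\eta$, with a constant number of servers and bounded storage overhead, of each of two kinds:*

*(a) transfer-only, with $\log L=O(M^\eta)$;*

*(b) with $L=M^{O(1)}$ and $\Gamma=O(M^\eta)$.*

*Proof of (a).* Take $e=1$, $h>1/\eta$ and $\ell=\lceil hM^{1/h}\rceil$. Then $\binom\ell h\ge M$, each $\phi_{c,\mathbf y}(x)$ is a single symbol, and $\log Q=O(M^{1/h})$.

Apply Lemma 4 to these maps. Each column is a database as above, so $B=M\kappa\omega$, $g=\omega$ and $L=\kappa\omega|Z|$. Use Proposition 5, with $r$ the least power of two that is at least $M\kappa/\gamma$. Then $\log|Z|=O(M^{1/h}\log^4M)$.

Each of $V$ servers stores the encoding, which has at most $(1+2/\gamma)ML$ bits. Server $c$ receives $\mathbf y_c$ and sends the bits stored on $S_{(c,\mathbf y_c)}$. There are at most $(1+\gamma)^2\omega|Z|$ of them. Lemmas 4 and 8 give privacy and correctness. The rate is at least $(1-h/V)/(1+\gamma)^2$, which exceeds $1-\eta$ for suitable constants $V$ and $\gamma$.

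*Proof of (b).* Choose constants $h$ and $\gamma\le 1/2$ with $4H_2(1/(2h))\le\eta/2$ and $H_2(\gamma)\le\eta/2$. Let $e$ be the least power of two with $he\ge\log M$, and let $\ell=2d$. For large $M$,
$$\binom\ell d\ge2^d\ge M,\qquad \ell\le4\log M,\qquad E\le2^{\ell H_2(1/(2h))}\le M^{\eta/2},$$
and $Q=M^{O(1)}$.

Now let a column consist of $V-1$ databases, and let $\phi_{c,\mathbf y}$ act on each of them. Thus $B=(V-1)M\kappa\omega$, $g=(V-1)E\omega$ and $L=(V-1)\kappa\omega|Z|$. Let $r$ be the least power of two that is at least $M/E$. Since $\sqrt M\le r\le2M$, Proposition 6 gives $|Z|=M^{O(1)}$ and $\mu\le(2M)^{\eta/2}$. The encoding of Lemma 4 has at most $3ML$ bits, and each slice holds at most $2\mu EL=O(M^\eta L)$ bits.

Store this encoding on $V^2$ servers $(c,j)$, where $c\in[V]$ and $0\le j<V$. The user draws an independent uniform $F$-linear functional $\psi$ on $(V-1)$-tuples of multilinear polynomials of degree less than $e$. Let $\mathrm{ev}_0=0$, and for $j\ge1$ let $\mathrm{ev}_j$ evaluate the $j$th polynomial at $p_f$.

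Server $(c,j)$ receives the pair $(\mathbf y_c,\psi+\mathrm{ev}_j)$, which is uniformly distributed. It reads one slice, computes $\phi_{c,\mathbf y_c}(x(z))$ for every $z$, and returns the value of its functional on each. Subtracting the answer of server $(c,0)$ gives the values needed in Lemma 8 for the $j$th database of every column. The rate is $(V-1)(V-h)/V^2$, which exceeds $1-\eta$ for a large constant $V$. ∎

### C. Sharing the redundancy among parallel schemes

We now come to the main construction. The servers form a $J$-dimensional grid, and each file has one part for each direction. A given scheme runs along every axis-parallel line, but a server keeps only the *sum* of the $J$ contents assigned to it. The geometry resembles hyperplane repair in [11]. Here all servers in a hyperplane receive a common query, and this lets the user remove the unwanted summands.

**Theorem 10.** *Suppose a linear scheme has $V$ servers storing $\sigma$ bits each, file length $L_0$ divisible by $V$, and parameters $(\Omega_0,\Gamma_0,s_0)$. For every $J\ge1$ there is a linear scheme for the same number of files, with $V^J$ servers and*
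$$s=1+\frac{s_0}J,\qquad\Omega\ge\Bigl(1-\frac1s\Bigr)\Omega_0,\qquad\Gamma\le\frac{\Gamma_0}{1-1/s},\qquad L=J(V\sigma)^{J-1}L_0 .$$
*If the given scheme is transfer-only, so is the new one.*

*Proof.* Let $B=ML_0$. In the given scheme, server $c$ stores $G_cx$ for a $\sigma\times B$ matrix $G_c$. For an array $X$ with $J$ axes and a matrix $A$, let $A^{(j)}X$ be the result of applying $A$ to every fibre of $X$ along axis $j$. Operations on different axes commute.

*Storage.* Index the servers by $w\in[V]^J$. Let $\lambda_j(w)$ be the line through $w$ in direction $j$, that is, the $V$ points agreeing with $w$ outside coordinate $j$.

To each line $\lambda$ in direction $j$, attach a binary array $X_\lambda$ of length $B$ along axis $j$ and length $\sigma$ along each of the other $J-1$ axes. Regard every fibre along axis $j$ as a database for the given scheme. The new file $f$ consists of the $f$th files of all these databases. There are $JV^{J-1}$ lines, so $L$ is as stated.

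Cut $X_\lambda$ along axis $j$ into $V$ equal slabs, and store one slab on each server of $\lambda$. In addition, server $w$ stores the $\sigma\times\dots\times\sigma$ array
$$\Pi_w=\sum_{j=1}^JG_{w_j}^{(j)}X_{\lambda_j(w)} .$$
The slabs take $ML$ bits in total, and the arrays $\Pi_w$ take $(V\sigma)^J=(s_0/J)ML$ bits. This gives the stated $s$. Each server holds $S=\sigma^J(1+J/s_0)=\sigma^J/(1-1/s)$ bits.

*Queries.* Independently for each $j\in[J]$, the user generates queries $q_{j,1},\dots,q_{j,V}$ for file $f$ in the given scheme. Server $w$ receives $(q_{1,w_1},\dots,q_{J,w_J})$. These components are independent, and the distribution of each does not depend on $f$. Hence the scheme is private.

*Answers.* Let $\Lambda_{j,c}$ be the matrix that server $c$ of the given scheme applies to its content on query $q_{j,c}$. For each $j$, server $w$ applies $\Lambda_{j,w_j}^{(j)}$ to $\Pi_w$ and to each of its slabs from directions other than $j$. It returns the results.

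*Decoding.* Fix $j$ and $w$, and write $\Lambda=\Lambda_{j,w_j}$. For $i\ne j$, all servers on $\lambda_i(w)$ have $j$th coordinate $w_j$. They therefore apply the same matrix $\Lambda$ along axis $j$ to their slabs of $X_{\lambda_i(w)}$, and the user learns $\Lambda^{(j)}X_{\lambda_i(w)}$. The user can then compute
$$\Lambda^{(j)}\Pi_w-\sum_{i\ne j}G_{w_i}^{(i)}\Lambda^{(j)}X_{\lambda_i(w)}=(\Lambda G_{w_j})^{(j)}X_{\lambda_j(w)} .$$
The right side lists the answers of server $w_j$ of the given scheme for all databases in $X_{\lambda_j(w)}$. As $w$ runs through a line in direction $j$, all $V$ answers are obtained. So file $f$ is recovered from every database on every line.

*Cost.* In each direction, a server processes at most $S/\sigma$ fibres. Each of the $V$ roles of the given scheme is played by $V^{J-1}$ servers. Hence the total numbers of bits sent and read are at most
$$JV^{J-1}\frac S\sigma=\frac{L/L_0}{1-1/s}$$
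times those of the given scheme. Finally, if each $\Lambda_{j,c}$ only selects coordinates, then so do the new answers. ∎

*Proof of Theorem 1.* We may assume $\eta<1$. After slightly decreasing $s$ and $\eta$, we may also assume that $s-1=a/b$ with positive integers $a,b$.

Take either scheme of Proposition 9 with parameter $\eta/2$. Say it has $V$ servers, each storing at most $\epsilon_0ML_0$ bits, where $V$ and the integer $\epsilon_0$ do not depend on $M$. Running $V$ copies with the same queries makes $L_0$ divisible by $V$. Pad every server with zeros to $\sigma=a\epsilon_0ML_0$ bits, and apply Theorem 10 with $J=b\epsilon_0V$.

The resulting scheme has $N_0=V^J$ servers, overhead $s$, and rate at least $(1-1/s)(1-\eta/2)$. Its file length is polynomial in $ML_0$, and its access is $O(\Gamma_0)$. This gives (a) and (b) for large $M$.

For $N>N_0$, use cyclic placement as in [6]. Cut each file into $N$ parts, and run the scheme independently for the $i$th parts on the $N_0$ cyclically consecutive servers starting at $i$. This multiplies $L$ by $N$ and preserves $\Omega$, $\Gamma$ and $s$. ∎

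### D. Converse bounds

Both parts of Theorem 2 follow from one lemma. Its proof reveals the database in stages, with the most redundantly stored information first, in analogy with a Harder–Narasimhan filtration. We also use the conditioning on files from [2] and the conditionally independent copies of Zhang and Yeung [22].

**Lemma 11.** *Let $X=(X^1,\dots,X^M)$ be uniform on $\mathbb F_2^{ML}$, let $Y_1,\dots,Y_N$ be functions of $X$, and let $U$ be independent of $X$. Let $A_n^f=\psi_n(q_n^f,Y_n)$, where $q_n^f$ is a function of $U$ whose distribution does not depend on $f$. Write $A^f=(A_1^f,\dots,A_N^f)$. Suppose that for all $f$,*
$$\sum_nH(Y_n)\le sML,\qquad\sum_nH(A_n^f\mid U)\le DL,\qquad H(X^f\mid A^f,U)\le\xi L,$$
*where $\xi<1$. Then for every integer $m\ge1$,*
$$(1-\xi)\Bigl(\frac1D+\frac1{s+m^3/M}\Bigr)\le1+\frac1m .$$

*Proof.* Measure entropy in units of $L$ bits. Put $k=m^2$ and
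$$w_i=1+\frac im\quad(0\le i<k),\qquad t_i=1-\frac{1-1/m}{w_{i-1}}\quad(1\le i<k),\qquad t_k=1 .$$
Then $t_i\ge1/m$. Using $w_{k-1}\ge m$ for the last index, we also have
$$\frac1{w_i}+t_{i+1}\le1+\frac1m\qquad(0\le i<k).\tag{1}$$

All auxiliary variables below take finitely many values and are, jointly with $X$, independent of $U$. An *extension* of $W$ is a variable $(W,W')$, where $W'$ has any conditional distribution given $(X,W)$.

Fix $\zeta>0$ and let $W_0$ be constant. Given $W_{i-1}$, choose $f_i$ to maximize $H(X^f\mid W_{i-1})$. For $i<k$, choose an extension $W_i$ of $(W_{i-1},X^{f_i})$ for which
$$\Phi_i(W)=H(X\mid W)-t_i\sum_nH(Y_n\mid W)$$
is within $\zeta$ of its supremum over all such extensions. Let $W_k=(W_{k-1},X)$. Define
$$h_i=\frac{H(X\mid W_i)}M,\qquad s_i=\frac1M\sum_nH(Y_n\mid W_i),$$
$$a_i=\sum_nH(A_n^f\mid U,W_i),\qquad b_i=\min_fH(A^f\mid U,W_i).$$
By the assumption on the queries, $a_i$ does not depend on $f$. All four sequences are nonincreasing and vanish at $i=k$. Put $g_i=\max\{h_i-\xi,0\}$ and $\gamma_i=g_i-g_{i+1}\ge0$. Then $\sum_{i<k}\gamma_i=1-\xi$.

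*Storage.* For $i<k-1$, compare $\Phi_{i+1}$ at $W_{i+1}$ and at $(W_i,X^{f_{i+1}})$. This gives
$$\gamma_i\le h_i-h_{i+1}\le t_{i+1}(s_i-s_{i+1})+\frac{1+\zeta}M .$$
The decoding assumption implies $H(X\mid Y_1,\dots,Y_N)\le\xi M$, so $\gamma_{k-1}=g_{k-1}\le s_{k-1}$. Dividing by $t_{i+1}$ and summing,
$$\sum_{i<k}\frac{\gamma_i}{t_{i+1}}\le s+\frac{(1+\zeta)m^3}M.\tag{2}$$

*Download.* For $f=f_{i+1}$ we have $H(X^f\mid W_i)\ge h_i$. Therefore
$$a_i\ge H(A^f\mid U,W_i)=I(A^f;X^f\mid U,W_i)+H(A^f\mid U,W_i,X^f)\ge g_i+b_{i+1}.\tag{3}$$
We claim also that
$$b_i-b_{i+1}\ge t_i(a_i-a_{i+1})-\zeta\qquad(1\le i<k).\tag{4}$$

Let $f$ attain the minimum in $b_i$. Fix a value of $U$, so that $A=A^f$ becomes a function of $X$. Draw $W'$ from the conditional distribution of $W_{i+1}$ given $(A,W_i)$, conditionally independently of $X$. Then
$$I(W';X\mid W_i)=I(W_{i+1};A\mid W_i),\qquad I(W';Y_n\mid W_i)\ge I(W_{i+1};A_n\mid W_i).$$
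The choice of $W_i$ gives $\Phi_i(W_i,W')\le\Phi_i(W_i)+\zeta$. Hence
$$I(W_{i+1};A\mid W_i)\ge t_i\sum_nI(W_{i+1};A_n\mid W_i)-\zeta .$$
Now average over $U$. The left side becomes at most $b_i-b_{i+1}$, and the sum becomes $a_i-a_{i+1}$. This proves (4).

Write $d_i=a_i-a_{i+1}$. Summing (4) over the indices greater than $i$ and substituting in (3),
$$g_i\le d_i+\sum_{j=i+1}^{k-1}(1-t_j)d_j+k\zeta .$$
Add these inequalities with weight $1$ for $i=0$ and weight $1/m$ for $1\le i<k$. The left side becomes $\sum_iw_i\gamma_i$. On the right, $d_0$ has coefficient $1$, and each other $d_j$ has coefficient $1/m+(1-t_j)w_{j-1}=1$. Since $\sum_jd_j=a_0\le D$,
$$\sum_{i<k}w_i\gamma_i\le D+k^2\zeta.\tag{5}$$

Finally, (2), (5) and the Cauchy–Schwarz inequality give
$$\frac{(1-\xi)^2}{D+k^2\zeta}+\frac{(1-\xi)^2}{s+(1+\zeta)m^3/M}\le\sum_{i<k}\gamma_i\Bigl(\frac1{w_i}+t_{i+1}\Bigr).$$
By (1), the right side is at most $(1-\xi)(1+1/m)$. Let $\zeta\to0$. ∎

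*Proof of Theorem 2.* Every scheme has $s\ge1$ and $\Gamma\ge1$. The first bound is Lemma 11 with $U$ the user's randomness, $\xi=0$, $D=1/\Omega$ and $m=\lceil M^{1/4}\rceil$.

For the second bound we may assume $\Delta\le1/16$, and that server $N$ has the largest $\delta_n$. Let $b=\lceil M\sqrt\Delta\rceil$ and $M'=\lfloor M/b\rfloor$, so that $M'\ge1/(4\sqrt\Delta)$. Form $M'$ bundles of $b$ files each, and set the remaining files to zero.

To retrieve a bundle, first draw a single query for server $N$. Then, for each file of the bundle, draw the user's randomness for that file conditioned on this query. By privacy, each of these $b$ retrievals has its original distribution. Server $N$ reads the same at most $\Gamma L$ bits in all of them. Hence, given the randomness and the bits read on the other servers, the bundle has entropy at most $\Gamma L\le\sqrt\Delta\,bL$.

Now treat each bit $j$ stored on servers $1,\dots,N-1$ as a separate server, whose query says whether to return the bit. Let $\pi_j$ be the probability that this bit is read in one original retrieval. It does not depend on the file, and $\sum_j\pi_j\le(1-1/N)\Gamma L$. For any bundle, bit $j$ is read with probability at most $\min\{1,b\pi_j\}$. Add independent dummy reads to make the probability exactly this value for every bundle.

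Lemma 11 now applies to $M'$ files of length $bL$, with
$$\xi=\sqrt\Delta,\qquad D=\Bigl(1-\frac1N\Bigr)\Gamma,\qquad\text{and storage overhead }\Bigl(1-\frac1N\Bigr)\Bigl(1+\frac1{M'}\Bigr)s .$$
Taking $m=\lceil M'^{1/4}\rceil$ gives $\frac N{N-1}\bigl(\frac1\Gamma+\frac1s\bigr)\le1+O(\Delta^{1/8})$. ∎

For $N=2$ the second bound is asymptotically tight at every $s>2$. Indeed, Example 1 has $s=2(M+r-1)/M$ and $\Gamma=2(M+r-1)/r$, so $1/s+1/\Gamma\to1/2$.

## V. Conclusion

We determined the tradeoff among rate, storage overhead and access complexity for many long files and an arbitrarily large constant number of servers. In this regime, the storage needed for a given rate also suffices for the least possible access. For polynomial file length, it suffices to come within a factor $M^\eta$ of that access.

The constants $N_0$ and $C$ in Theorem 1 are very large, and Theorems 1(b) and 7 bound the data read by the servers but not their running time. Two questions remain open. The first is whether $1/\Gamma+1/s=1-1/N$ can be approached along the whole curve for a fixed $N\ge3$. The second is whether $\Gamma$, $s$ and $N$ can all be bounded when $L$ is polynomial in $M$.
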